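\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Short Convergence Proof for Dual Free SDCA\\ with Adaptive Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of He and Tak\'a\v{c} [arXiv:1510.06684], a one-step inequality for dual free SDCA with adaptive probabilities. The proof rests on one observation: in every coordinate, the dual residue is at least as close as the dual error to the scaled gradient of the potential. It needs no auxiliary lemma and no function values. Of the losses it uses only that their derivatives have difference quotients in $[0,L]$. The same lines cover every weight $\gamma\ge\lambda L/2$ in the potential, including the original $\gamma=\lambda L$, and an example shows that this range is sharp.
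\end{abstract}

\section{Introduction}

Linear predictors are commonly trained by $\ell_2$-regularized Empirical Risk Minimization (ERM). An instance consists of feature vectors $x_1,\dots,x_n\in\R^d$, losses $\phi_1,\dots,\phi_n:\R\to\R$ and a number $\lambda>0$, and the task is to solve
\begin{equation}\label{eq:P}\tag{P}
\min_{w\in\R^d}\ P(w):=\frac1n\sum_{i=1}^n\phi_i(x_i^Tw)+\frac\lambda2\norm{w}^2 .
\end{equation}

Methods such as SVRG \cite{svrg} and SAGA \cite{saga} work on \eqref{eq:P} itself, while Stochastic Dual Coordinate Ascent (SDCA) \cite{sdca} maximizes the dual objective along one random coordinate at a time. Shalev-Shwartz \cite{ss15,ss16} introduced a \emph{dual free} form of SDCA, whose update and analysis make no use of the dual objective.

The coordinate need not be drawn uniformly. Csiba and Richt\'arik \cite{cr15} analysed the dual free method for an arbitrary fixed sampling. He and Tak\'a\v{c} \cite{ht15} let the distribution depend on the current iterate, as Csiba, Qu and Richt\'arik \cite{cqr15} had done for classical SDCA. Their main result \cite[Theorem~1]{ht15} bounds the expected change of a quadratic potential in one step, and their step size and probabilities are both read off from it. It reappears as Lemma~1 of the extended paper \cite{htt18}.

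\paragraph{Assumptions.}
Write $[n]:=\{1,\dots,n\}$. Each $\phi_i$ is convex and $L$-smooth on $\R$, with $L>0$. This means that $\phi_i'$ is nondecreasing and $L$-Lipschitz, that is,
\begin{equation}\label{eq:slope}
0\le\frac{\phi_i'(z)-\phi_i'(\bar z)}{z-\bar z}\le L\qquad\text{for all } z\ne\bar z .
\end{equation}
The function $P$ is strongly convex. We denote its minimizer by $w^*$ and put $\alpha_i^*:=-\phi_i'(x_i^Tw^*)$.

\subsection{Contributions}

We give a simpler proof of \cite[Theorem~1]{ht15}, with the same hypotheses and constants. The original argument follows the primal and dual errors separately. It brings in the objective gap $P(w)-P(w^*)$ through one inequality and cancels it through another. We instead compare three vectors in $\R^n$: the dual error $a$, the dual residue $\kappa$, and the scaled gradient $b$ of the potential. When $\gamma=\lambda L$, assumption \eqref{eq:slope} says directly that
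\[
\kappa_i\ \text{ lies between }\ a_i\ \text{ and }\ b_i .
\]
Hence $\norm{\kappa-b}^2\le\norm{a-b}^2$, and expanding these squares gives the estimate that the theorem needs. The complete proof is in the Appendix and invokes no other result.

\section{The Adaptive Dual Free SDCA Algorithm}

Algorithm~\ref{alg} is the method analysed in \cite{ht15}. Its iterates satisfy
\begin{equation}\label{eq:link}
w^{(t)}=\frac1{\lambda n}\sum_{i=1}^n\alpha_i^{(t)}x_i,
\qquad\text{and likewise}\qquad
w^*=\frac1{\lambda n}\sum_{i=1}^n\alpha_i^*x_i .
\end{equation}
The first relation holds at $t=0$ and each update preserves it. The second is the equation $\nabla P(w^*)=0$.

\begin{algorithm}[h]
\caption{adfSDCA \cite{ht15}}\label{alg}
\begin{algorithmic}[1]
\STATE Take any $\alpha^{(0)}\in\R^n$ and put $w^{(0)}=\frac1{\lambda n}\sum_i\alpha_i^{(0)}x_i$
\FOR{$t=0,1,2,\dots$}
\STATE Form the dual residue $\kappa_i^{(t)}=\alpha_i^{(t)}+\phi_i'(x_i^Tw^{(t)})$, $i\in[n]$
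\STATE Choose a probability vector $p^{(t)}$ coherent with $\kappa^{(t)}$ and a step size $\theta^{(t)}\ge0$
\STATE Draw $i$ from $p^{(t)}$ and put $s=\theta^{(t)}\kappa_i^{(t)}/p_i^{(t)}$
\STATE Put $\alpha^{(t+1)}=\alpha^{(t)}-s\,e_i$ and $w^{(t+1)}=w^{(t)}-\frac{s}{\lambda n}x_i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}[Coherence \cite{cqr15,ht15}]
A probability vector $p\in\R^n$ is \emph{coherent} with $\kappa\in\R^n$ if its support is $I_\kappa:=\{i\in[n]:\kappa_i\ne0\}$.
\end{definition}

In sums that involve $1/p_i$, the terms with $\kappa_i=0$ are read as zero. If $\kappa^{(t)}=0$, then \eqref{eq:link} gives $\nabla P(w^{(t)})=\frac1n\sum_i\kappa_i^{(t)}x_i=0$. The iterate is then $(\alpha^*,w^*)$, and we leave it unchanged from that time on.

\section{Convergence analysis}

For a weight $\gamma>0$, define the potential and two families of constants by
\[
D^{(t)}:=\frac1n\norm{\alpha^{(t)}-\alpha^*}^2+\gamma\norm{w^{(t)}-w^*}^2,
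\qquad v_i:=\norm{x_i}^2,
\qquad c_i:=\frac1n+\frac{v_i\gamma}{n^2\lambda^2}.
\]
Let $\E_t$ be the expectation over the coordinate drawn in iteration $t$, given everything before that draw. The case $\gamma=\lambda L$ of the next statement is \cite[Theorem~1]{ht15}.

\begin{theorem}\label{thm}
Let every $\phi_i$ be convex and $L$-smooth, and let $\gamma\ge\lambda L/2$. Then each iteration $t$ of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\E_t[D^{(t+1)}]-(1-\theta^{(t)})D^{(t)}
\le\sum_{i=1}^n\left(-\frac{\theta^{(t)}}{n}\Big(1-\frac{\theta^{(t)}}{p_i^{(t)}}\Big)
+\frac{(\theta^{(t)})^2v_i\gamma}{n^2\lambda^2p_i^{(t)}}\right)(\kappa_i^{(t)})^2 .
\end{equation}
\end{theorem}

Without the superscripts, the right side of \eqref{eq:main} is $-\frac\theta n\norm{\kappa}^2+\theta^2\sum_ic_i\kappa_i^2/p_i$. So the potential contracts in expectation by the factor $1-\theta$ whenever
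\[
0\le\theta\le\Theta(\kappa,p):=\frac{\norm{\kappa}^2}{n\sum_ic_i\kappa_i^2/p_i}.
\]
The best choice of $p$ was found in \cite[Lemma~1]{ht15}, and the lower bound below is from \cite[Theorem~1]{htt18}. We include them to obtain a rate. They play no part in the proof of Theorem~\ref{thm}.

\begin{lemma}\label{lem}
Let $\kappa\ne0$ and $\bar v:=\frac1n\sum_iv_i$. Among the $p$ coherent with $\kappa$, the value $\Theta(\kappa,p)$ is largest at
\[
p_i^*=\frac{\sqrt{c_i}\,|\kappa_i|}{\sum_j\sqrt{c_j}\,|\kappa_j|},
\qquad\text{and}\qquad
\Theta(\kappa,p^*)\ge\theta^*:=\frac1{n+\gamma\bar v/\lambda^2}.
\]
\end{lemma}

Using $p^*$ and $\theta=\Theta(\kappa,p^*)$ in every iteration therefore gives $\E[D^{(T)}]\le(1-\theta^*)^TD^{(0)}$. For $\gamma=\lambda L$ we have $1/\theta^*=n+L\bar v/\lambda$, as in \cite{htt18}. For $\gamma=\lambda L/2$ we have $1/\theta^*=n+L\bar v/(2\lambda)$.

\paragraph{Comparison with \cite{ht15,ss16,cr15}.}
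The proof of He and Tak\'a\v{c}, given in an appendix in the source file of \cite{ht15}, follows the scheme of Shalev-Shwartz \cite{ss15}, to whom the form of the potential is due. So do \cite[Section~3.1]{ss16} and \cite[Section~6]{cr15}. The scheme has five steps:
\begin{enumerate}
\item a recursion for the dual error, from the identity for the square of a convex combination;
\item a recursion for the primal error, from the fact that the mean step is a multiple of $\nabla P(w)$;
\item the self-bounding inequality $(g')^2\le2Lg$ for nonnegative smooth $g$, applied to the Bregman divergence of each loss;
\item the identification of the average of these divergences with $P(w)-P(w^*)-\frac\lambda2\norm{w-w^*}^2$;
\item the convexity of $P$, which cancels the function values again.
\end{enumerate}
Our proof replaces the first two steps by one expansion of a quadratic in one variable, and the last three by a comparison of two distances on the real line.

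\paragraph{Comparison with \cite{hsr17}.}
The closest analysis without function values that we know is that of Hu, Seiler and Rantzer. They regard the potential as a quadratic form in the dual error alone and describe the losses by co-coercivity. Both ideas are present in our proof. The gain of a factor of two in the condition number should also be credited to them in the uniform case \cite[Section~4.4]{hsr17}. Their route is to model the method as a jump system, derive a matrix inequality whose size grows with $n$, reduce it to two coupled $2\times2$ inequalities, and solve those. It assumes uniform sampling and a constant step, and so does not state \eqref{eq:main}. Our inequality \eqref{eq:closer} is a classical one: it is the scalar case of the nonexpansiveness of a gradient step, a form of co-coercivity \cite{bh77}. What we add is the choice of $b$ as the point from which distances are measured, which turns that fact into \eqref{eq:main} in one line.

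\section{Numerical examples}

Two examples show that the condition on $\gamma$ is needed. Take $n=d=1$, $x_1=x\ne0$ and $\phi_1(z)=Lz^2/2$, so that $w^*=\alpha^*=0$ and $p_1=1$. Let $w\ne0$ and $\theta>0$, and put $\rho=Lx^2/\lambda$. Then $\alpha=\lambda w/x$, the residue is $\kappa=(1+\rho)\alpha$, the potential is $c_1\alpha^2$, and the next dual iterate is $\alpha-\theta\kappa$. The right side of \eqref{eq:main} minus the left side equals
\begin{equation}\label{eq:slack}
\theta\alpha^2\big[c_1(1+2\rho)-(1+\rho)^2\big]
=\theta w^2\Big[\gamma+Lx^2\Big(\frac{2\gamma}\lambda-L\Big)\Big].
\end{equation}

First, if $\gamma<\lambda L/2$, then \eqref{eq:slack} is negative for large $|x|$. So no weight below $\lambda L/2$ makes \eqref{eq:main} true for all data.

Second, the introduction of \cite{ht15} also uses the letter $L$ for the smoothness constant of the maps $w\mapsto\phi_i(x_i^Tw)$. In the theorem, $L$ must be a smoothness constant of the scalar functions $\phi_i$, as its hypothesis says and as \cite[Lemma~1]{htt18} makes explicit. Indeed, for $L=1$, $x=1/2$ and $\lambda=1/4$, the map $w\mapsto\phi_1(xw)$ is $\frac14$-smooth. The other reading would give $\gamma=1/16$, and \eqref{eq:slack} would equal $-\theta w^2/16<0$.

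\begin{thebibliography}{99}

\bibitem{bh77}
J.-B. Baillon and G. Haddad.
Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement monotones.
\emph{Israel Journal of Mathematics}, 26:137--150, 1977.

\bibitem{cqr15}
D. Csiba, Z. Qu, and P. Richt\'arik.
Stochastic dual coordinate ascent with adaptive probabilities.
In \emph{ICML}, PMLR 37:674--683, 2015.

\bibitem{cr15}
D. Csiba and P. Richt\'arik.
Primal method for ERM with flexible mini-batching schemes and non-convex losses.
arXiv:1506.02227, 2015.

\bibitem{saga}
A. Defazio, F. Bach, and S. Lacoste-Julien.
SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives.
In \emph{NIPS}, 2014.

\bibitem{ht15}
X. He and M. Tak\'a\v{c}.
Dual free SDCA for empirical risk minimization with adaptive probabilities.
arXiv:1510.06684, October 2015.

\bibitem{htt18}
X. He, R. Tappenden, and M. Tak\'a\v{c}.
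Dual free adaptive minibatch SDCA for empirical risk minimization.
arXiv:1801.08436, 2018.

\bibitem{hsr17}
B. Hu, P. Seiler, and A. Rantzer.
A unified analysis of stochastic optimization methods using jump system theory and quadratic constraints.
In \emph{COLT}, 2017. arXiv:1706.08141.

\bibitem{svrg}
R. Johnson and T. Zhang.
Accelerating stochastic gradient descent using predictive variance reduction.
In \emph{NIPS}, 2013.

\bibitem{ss15}
S. Shalev-Shwartz.
SDCA without duality.
arXiv:1502.06177, 2015.

\bibitem{ss16}
S. Shalev-Shwartz.
SDCA without duality, regularization, and individual convexity.
In \emph{ICML}, PMLR 48:747--754, 2016. arXiv:1602.01582.

\bibitem{sdca}
S. Shalev-Shwartz and T. Zhang.
Stochastic dual coordinate ascent methods for regularized loss minimization.
\emph{Journal of Machine Learning Research}, 14:567--599, 2013.

\end{thebibliography}

\section*{Appendix}

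\begin{proof}[Proof of Theorem~\ref{thm}]
Drop the superscript $(t)$ and put
\[
a:=\alpha-\alpha^*,\qquad u:=w-w^*,\qquad b_i:=a_i+\frac\gamma\lambda\,x_i^Tu .
\]
By \eqref{eq:link} we have $\sum_ia_ix_i=\lambda nu$, so $a^Tb=\norm{a}^2+n\gamma\norm{u}^2=nD$.

Moving from $(a,u)$ to $(a-se_i,\ u-\frac s{\lambda n}x_i)$ changes $D$ by $-\frac2nb_is+c_is^2$. The algorithm makes this move with probability $p_i$ and with $s=\theta\kappa_i/p_i$, so
\begin{equation}\label{eq:step}
\E_t[D^{(t+1)}]=D-\frac{2\theta}n\,\kappa^Tb+\theta^2\sum_i\frac{c_i\kappa_i^2}{p_i}.
\end{equation}

By \eqref{eq:slope}, $\kappa_i-a_i=\phi_i'(x_i^Tw)-\phi_i'(x_i^Tw^*)=h_i\,x_i^Tu$ for some $h_i$ with $0\le h_i\le L\le2\gamma/\lambda$. Hence
\begin{equation}\label{eq:closer}
|\kappa_i-b_i|=\Big|h_i-\frac\gamma\lambda\Big|\,|x_i^Tu|\le\frac\gamma\lambda\,|x_i^Tu|=|a_i-b_i| .
\end{equation}
Square, sum over $i$ and cancel $\norm{b}^2$. Since $\norm{a}^2\le nD=a^Tb$, this gives
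\[
\norm{\kappa}^2-2\kappa^Tb\le\norm{a}^2-2a^Tb\le-nD .
\]
Substituting this bound on $-2\kappa^Tb$ into \eqref{eq:step} yields
\[
\E_t[D^{(t+1)}]\le(1-\theta)D-\frac\theta n\norm{\kappa}^2+\theta^2\sum_i\frac{c_i\kappa_i^2}{p_i},
\]
which is \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem}]
Put $S:=\sum_i\sqrt{c_i}\,|\kappa_i|$. Since $\sum_ip_i=1$, the Cauchy--Schwarz inequality gives $S^2\le\sum_ic_i\kappa_i^2/p_i$, with equality at $p=p^*$. It also gives $S^2\le\norm{\kappa}^2\sum_ic_i$. Thus $p^*$ maximizes $\Theta(\kappa,\cdot)$, and $\Theta(\kappa,p^*)=\norm{\kappa}^2/(nS^2)\ge1/(n\sum_ic_i)=\theta^*$.
\end{proof}

\end{document}
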